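\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{counterexample}[theorem]{Counterexample}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}

\title{A $3\times 3$ projection separates RKHS stability\\ from kernel absolute summability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel-based system identification looks for impulse responses in stable Reproducing Kernel Hilbert Spaces (RKHSs), those whose elements are all absolutely summable. Bisiacco and Pillonetto showed that the kernel of such a space need not be absolutely summable itself. This paper proves their theorem in a few lines. The counterexample is block diagonal, and its blocks are scaled Kronecker powers of one orthogonal projection, which has size $3$ and entries whose absolute values add up to $4$. Stability follows from the convergence of $\sum_h (3/4)^h$, while the absolute sum of the kernel is $1+1+1+\cdots$. Only the Cauchy--Schwarz inequality and matrix multiplication are needed.
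\end{abstract}

\section{Introduction}

In the regularized approach to linear system identification, the unknown impulse response is sought in a Reproducing Kernel Hilbert Space (RKHS), and prior knowledge enters through the choice of the kernel \cite{SS2010,Survey}. The most basic such knowledge is BIBO stability. It is expressed by the stable kernels, whose RKHSs consist of absolutely summable sequences. These are exactly the kernels that send bounded inputs to absolutely summable outputs \cite{Carmeli,Dinuzzo}. In particular, every absolutely summable kernel is stable.

Bisiacco and Pillonetto \cite{BP} proved that the converse fails. They start from the Gram matrix of all the sign vectors of a given length. They compute its operator norm, estimate the absolute sum of its entries through binomial sums and the Central Limit Theorem, and place scaled copies of these matrices along a diagonal. The later works known to us that use the theorem \cite{BPfound,KS} or extend it to continuous time \cite{BPcont} rely on this construction.

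If positive semidefiniteness is not required, the phenomenon is classical. Toeplitz \cite{Toeplitz} built a bounded quadratic form with non-summable coefficients by placing scaled Kronecker powers of a $4\times4$ Hadamard matrix along a diagonal. Littlewood \cite{Littlewood} studied the corresponding question for bilinear forms, and \cite{FR} contains a recent application of such examples. Toeplitz's matrices are indefinite, so they are not kernels.

The proof given here borrows from both sources. Kronecker powers are Toeplitz's device. Block diagonal scaling and the Cauchy--Schwarz bound appear in both \cite{Toeplitz} and \cite{BP}, and the blocks of \cite{BP} are also multiples of orthogonal projections. What we add is the choice of a $3\times3$ projection as the matrix whose powers are taken. Positivity is then automatic, and the absolute sum of each block is given by an identity. No binomial sums, asymptotic estimates or corrections to restore positivity are involved.

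The rest of the paper has four sections. Section~\ref{Sec2} states the problem. Section~\ref{Sec3} introduces the projections and proves the only lemma. Section~\ref{Sec4} gives the counterexample and then derives the remaining conclusions of \cite{BP} and \cite{BPcont}. Section~\ref{Sec5} concludes.

\section{Problem statement}\label{Sec2}

We work in discrete time, with $\mathbb N=\{1,2,\dots\}$. A kernel is a real symmetric matrix $K=(K_{ij})_{i,j\in\mathbb N}$ whose finite principal submatrices are all positive semidefinite. Its RKHS is the Hilbert space $\mathcal H$ of real sequences that contains each row $K_{i\cdot}$ and satisfies
\begin{equation}\label{Rep}
f_i=\langle f,K_{i\cdot}\rangle_{\mathcal H}\qquad (f\in\mathcal H,\ i\in\mathbb N).
\end{equation}
Both $K$ and $\mathcal H$ are called \emph{stable} if $\mathcal H\subset\ell_1$.

For vectors and sequences, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the usual norms. For a finite or infinite matrix $M$ we write, as in \cite{BP},
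\[
\|M\|_1=\sum_{i,j}|M_{ij}|,\qquad
\|M\|_{\infty,1}=\sup_{\|u\|_\infty\le1}\|Mu\|_1 .
\]
The matrix $M$ is \emph{absolutely summable} if $\|M\|_1<\infty$. The standard stability test is the following.

\begin{theorem}[RKHS stability \cite{Carmeli}]\label{Test}
A kernel $K$ is stable if and only if $Ku$ is well defined and belongs to $\ell_1$ for every $u\in\ell_\infty$.
\end{theorem}

Our task is therefore to exhibit a kernel with $\|K\|_{\infty,1}<\infty$ and $\|K\|_1=\infty$. We will also check $\mathcal H\subset\ell_1$ directly, in Remark~\ref{Direct}, so that the result does not depend even on Theorem~\ref{Test}.

\section{A class of projection matrices}\label{Sec3}

Let
\[
P=\frac13\begin{pmatrix}2&-1&-1\\-1&2&-1\\-1&-1&2\end{pmatrix}.
\]
This is the centering matrix, which subtracts from a vector of $\mathbb R^3$ the mean of its entries. It satisfies $P=P^\top=P^2$ and $\|P\|_1=4$. Its Kronecker powers are the $3^h\times3^h$ matrices given by $P_0=1$ and
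\begin{equation}\label{Ph}
P_{h+1}=P\otimes P_h=\frac13\begin{pmatrix}2P_h&-P_h&-P_h\\-P_h&2P_h&-P_h\\-P_h&-P_h&2P_h\end{pmatrix}.
\end{equation}

\begin{lemma}\label{Lem}
For every $h\ge0$, the matrix $P_h$ is symmetric and positive semidefinite, and
\[
\|P_h\|_1=4^h,\qquad \|P_h\|_{\infty,1}\le3^h .
\]
\end{lemma}

\begin{proof}
From \eqref{Ph} we have $\|P_{h+1}\|_1=4\|P_h\|_1$ and $P_{h+1}^2=P^2\otimes P_h^2$. By induction, $\|P_h\|_1=4^h$ and $P_h=P_h^\top=P_h^2$. Thus $P_h$ is an orthogonal projection, so it is positive semidefinite and does not increase Euclidean length. By the Cauchy--Schwarz inequality in $\mathbb R^{3^h}$,
\[
\|P_hu\|_1\le3^{h/2}\|P_hu\|_2\le3^{h/2}\|u\|_2\le3^h\|u\|_\infty .\qedhere
\]
\end{proof}

\section{RKHS stability does not imply kernel absolute summability}\label{Sec4}

The main theorem of \cite{BP} now follows.

\begin{counterexample}\label{Main}
The block diagonal matrix
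\begin{equation}\label{K}
K=\diag\Big(\frac{P_1}{4},\ \frac{P_2}{4^2},\ \frac{P_3}{4^3},\ \dots\Big)
\end{equation}
is symmetric and positive semidefinite, defines a bounded operator from $\ell_\infty$ into $\ell_1$, and induces a stable RKHS. It is not absolutely summable.
\end{counterexample}

\begin{proof}
Each block is symmetric and positive semidefinite, hence so is $K$. Each row has finitely many nonzero entries, so $Ku$ is defined for every $u$ and is computed block by block. By Lemma~\ref{Lem},
\[
\|K\|_1=\sum_{h=1}^\infty\frac{4^h}{4^h}=\infty,
\qquad
\|K\|_{\infty,1}\le\sum_{h=1}^\infty\frac{3^h}{4^h}=3 .
\]
Stability follows from Theorem~\ref{Test}, or from the next remark.
\end{proof}

\begin{remark}[Stability from the definition]\label{Direct}
Let $f\in\mathcal H$ and let $B_h$ be the set of the $3^h$ indices of the $h$-th block. Choose signs $u_i=\pm1$ with $u_if_i=|f_i|$ for $i\in B_h$, and put $g=\sum_{i\in B_h}u_iK_{i\cdot}$. By \eqref{Rep}, $\|g\|_{\mathcal H}^2=4^{-h}u^\top P_hu\le(3/4)^h$, and
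\[
\sum_{i\in B_h}|f_i|=\langle f,g\rangle_{\mathcal H}\le(3/4)^{h/2}\|f\|_{\mathcal H}.
\]
Summing over $h$ gives $f\in\ell_1$.
\end{remark}

The proof is now complete, and the rest of this section records by-products. The matrix \eqref{K} also serves as the first counterexample of \cite[Section 4]{BP}, where positivity is not required. The other result of that paper concerns the numbers
\[
\lambda(k)=\inf\Big\{\frac{\|M\|_{\infty,1}}{\|M\|_1}\ :\ M\ne0\ \text{symmetric positive semidefinite of size }k\times k\Big\},
\]
which are shown in \cite[Section 7]{BP} to be $O(1/\sqrt{\log k})$. Lemma~\ref{Lem} gives a faster decay.

\begin{corollary}\label{Rate}
For every $k\ge1$ one has $\lambda(k)\le\frac43k^{-\alpha}$, where $\alpha=\log_3(4/3)>1/4$.
\end{corollary}

\begin{proof}
Choose $h\ge0$ with $3^h\le k<3^{h+1}$ and border $P_h$ with zeros to obtain a $k\times k$ matrix. Neither norm changes, so $\lambda(k)\le(3/4)^h=\frac43(3^{h+1})^{-\alpha}\le\frac43k^{-\alpha}$.
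\end{proof}

\begin{remark}[Other starting matrices]
Size $3$ is the smallest in which the two norms can differ on a positive semidefinite matrix. Indeed, if $M$ is such a matrix of size $2$, then $\|Mu\|_1=\|M\|_1$ for one of the vectors $u=(1,\pm1)^\top$.

Toeplitz's example can also be turned into a kernel, at the price of one more step. Up to a scalar, his matrix is the symmetric orthogonal $4\times4$ matrix $T$ with $\frac12$ on the diagonal and $-\frac12$ elsewhere. Its Kronecker powers have eigenvalues $\pm1$, so the shifted matrices $M_h=I+T^{\otimes h}$ are positive semidefinite. They satisfy $\|M_h\|_1=4^h+8^h$ and, by the estimate used in Lemma~\ref{Lem}, $\|M_h\|_{\infty,1}\le2\cdot4^h$. This gives $\lambda(k)=O(k^{-1/2})$, so the exponent in Corollary~\ref{Rate} is not optimal. The advantage of $P$ is that no shift is needed.
\end{remark}

Finally, we recover the continuous-time theorem of \cite{BPcont}. As in that paper, each matrix entry is replaced by a continuous bump. Taking bumps of unit area avoids all approximation estimates. We use the continuous-time form of Theorem~\ref{Test} \cite{Carmeli,Dinuzzo}: the RKHS of a continuous kernel on $[0,\infty)^2$ lies in $L_1$ if and only if the associated integral operator maps $L_\infty$ into $L_1$.

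\begin{corollary}
There is a continuous kernel on $[0,\infty)^2$ that is not absolutely integrable and whose RKHS is contained in $L_1$.
\end{corollary}

\begin{proof}
For $i\in\mathbb N$, let $\varphi_i\ge0$ be continuous, vanish outside $(i-1,i)$ and have integral $1$. With $K$ as in \eqref{K}, put
\[
\widetilde K(s,t)=\sum_{i,j}K_{ij}\varphi_i(s)\varphi_j(t).
\]
The sum is locally finite, so $\widetilde K$ is continuous, and it inherits symmetry and positive semidefiniteness from $K$. At most one term is nonzero at each point, so $\iint|\widetilde K|=\|K\|_1=\infty$. Given $u\in L_\infty$, let $v_j=\int\varphi_ju$, so that $\|v\|_\infty\le\|u\|_\infty$. The integral operator sends $u$ to $\sum_i(Kv)_i\varphi_i$, whose $L_1$ norm is $\|Kv\|_1\le3\|u\|_\infty$.
\end{proof}

\section{Conclusions}\label{Sec5}

The gap between stable and absolutely summable kernels can be traced to a single $3\times3$ matrix. The norm of an orthogonal projection from $\ell_\infty$ into $\ell_1$ is at most its size, whereas the absolute sum of its entries can exceed its size. Kronecker products preserve orthogonal projections and multiply both the size and the absolute sum. The theorem of Bisiacco and Pillonetto thus comes down to the inequality $3<4$.

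\end{document}
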